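\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dv}{div}

\title{On the optimal drift gain and sampling period in the stabilization of nonholonomic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampled feedback stabilization is studied for control-affine systems with an unknown bounded time-varying drift. The control vector fields are bracket generating of any order, and the control amplitude is not restricted. We require exponential convergence with an error at the sampling instants proportional to the bound of the drift, and an arbitrarily small additional error between these instants. It is proved that the infimum of the proportionality factor is either zero or exactly the sampling period. The first case occurs if and only if the driftless system has arbitrarily small closed trajectories with contracting monodromy. For analytic vector fields, this is decided by a Lie bracket test at the origin. Consequently, practical exponential stabilization with accuracy $\rho$ against drifts bounded by $M$ is possible for every sampling period below $\rho/M$, and in the first case for every period. The threshold $\rho/M$ is exact for divergence-free control vector fields. In the second case, it is asymptotically exact as $\rho\to0$ for all analytic systems with a finite-dimensional Lie algebra. An example shows that finite dimensionality cannot be omitted.
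\end{abstract}

\section{Introduction}

This paper asks how often the state of a nonholonomic system has to be measured in order to reject an unknown bounded drift. Grushkovskaya and Zuyev~\cite[Theorem~1]{GZ19} proved that oscillating sampled feedback steers such a system exponentially into any ball of radius $\rho$, provided that a fixed frame is formed by Lie brackets of length at most three and the sampling period $\eps$ is small enough. For drifts bounded by $M$, their proof requires $\eps=O(\rho^4/M)$. For driftless systems, this design, which originates in~\cite{Zu16}, has since been extended to brackets of any length~\cite{GZ24} and to hyperexponential decay~\cite{GHZ26}, again for small $\eps$. With continuous measurements, perturbed systems are treated by transverse functions~\cite{MS03} and, for chained systems and the unicycle, by time-varying gains~\cite{ZZJ23,LE26}. Periodically updated open-loop controls allow a fixed period and are robust to suitable classes of perturbations~\cite{BR95,MS99,LO01}. To our knowledge, neither the best attenuation of the drift for a given period nor the largest admissible period has been determined.

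We determine the best linear gain from the drift to the sampled state for every bracket generating system, when the control amplitude is unrestricted and the control-induced oscillations of the state must be small. This gain is either $0$ or $\eps$ (Theorem~\ref{t1}), and for analytic systems a Lie bracket test separates the two cases (Theorem~\ref{t2}). It follows that the conclusion of~\cite[Theorem~1]{GZ19} can be achieved, by a different feedback, for brackets of any length, with any decay rate, and for every $\eps<\rho/M$. In the case of zero gain it can be achieved for every $\eps$ (Corollary~\ref{c1}). Otherwise $\rho/M$ is optimal for divergence-free fields, and asymptotically optimal for analytic fields that generate a finite-dimensional Lie algebra (Theorem~\ref{t3}).

Our controls combine the iterated steering of~\cite{BR95,MS99,LO01} with vibrational control, where a trace criterion for linear systems is due to Meerkov~\cite{Me80}. The main contribution consists of the matching lower bounds. They use a group analogous to the holonomy group of a connection (cf.~\cite{CGJK19}), and a weighted version of the Brunn--Minkowski argument known from control under data rate constraints~\cite{NFZE07}. The results are stated in Section~2 and proved in Section~3. Section~4 is devoted to examples.

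\section{Main results}
\subsection{Problem statement}
Let $D\subseteq\R^n$ be a domain, let $B_\delta$ denote the open Euclidean ball of radius $\delta$ centered at $0$, and fix $\delta>0$ with $\overline{B_\delta}\subset D$. We study the system
\begin{equation}\label{sys}
\dot x=g(t,x)+\sum_{i=1}^m f_i(x)u_i,\qquad x\in D,\ u\in\R^m .
\end{equation}
\begin{assumption}[Rank condition]
For some $r\ge1$, we have $f_i\in C^r(D;\R^n)$, and the matrix $\mathcal F(x)=(Y_1(x),\dots,Y_N(x))$ formed by the $f_i$ and their iterated Lie brackets of length at most $r$ has rank $n$ for all $x\in\overline{B_\delta}$.
\end{assumption}
\begin{assumption}[Bounded drift]
The function $g$ is measurable in $t$ and continuous in $x$, and $M_g=\sup_{t\ge0,\,x\in D}\|g(t,x)\|<\infty$.
\end{assumption}
If $g$ is bounded only for $x$ in compact sets, as in~\cite{GZ19}, one replaces $D$ by a ball slightly larger than $B_\delta$. The drift is unknown, so one feedback has to work for all drifts with a given bound.

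\subsection{Notations and definitions}
We write $\dd f$ for the Jacobian matrix, $L_f\varphi=\dd\varphi\,f$, and $[f,f']=L_ff'-L_{f'}f$. Let $t_j=j\eps$, and let $h(t,x)$ be locally integrable in $t$. As in~\cite{CLSS97,Zu16}, a \emph{$\pi_\eps$-solution} is a Carath\'eodory solution of~\eqref{sys} with $x(0)=x^0$ and $u(t)=h(t,x(t_j))$ on $[t_j,t_{j+1})$. Every estimate for these solutions includes the assertion that all maximal solutions are defined for $t\ge0$.

\begin{definition}
A gain $\kappa>0$ is \emph{attainable} with the period $\eps$ if, for all $\lambda,\rho>0$, there is a feedback whose $\pi_\eps$-solutions satisfy
\begin{equation}\label{gain}
\begin{aligned}
\|x(t_j)\|&\le\|x^0\|e^{-\lambda t_j}+\kappa M_g,&& j=0,1,\dots,\\
\|x(t)\|&\le\|x^0\|e^{-\lambda t}+\kappa M_g+\rho,&& t\ge0,
\end{aligned}
\end{equation}
whenever $\|x^0\|\le\delta$ and $\kappa M_g\le\delta$. The infimum of the attainable gains is denoted by $\kappa^*(\eps)$.
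\end{definition}

\begin{definition}
For $0<\rho\le\delta$ and $M>0$, let $\eps^*(\rho,M)$ be the supremum of the periods $\eps$ for which there exist a feedback and $\lambda,t^*>0$ such that
\begin{equation}\label{pract}
\|x(t)\|\le\|x^0\|e^{-\lambda t}+\rho\ \text{ for }t\ge0,\qquad \|x(t)\|\le\rho\ \text{ for }t\ge t^*,
\end{equation}
for all $\pi_\eps$-solutions with $\|x^0\|\le\delta$ and $M_g\le M$.
\end{definition}
Property~\eqref{pract} is the conclusion of~\cite[Theorem~1]{GZ19}.

Fix $\delta'>\delta$ with $\overline{B_{\delta'}}\subset D$. To have complete flows, we cut off the $f_i$ outside $\overline{B_{\delta'}}$ and regard them as compactly supported fields on $\R^n$. Let $c_0$ bound all $\|f_i\|$ and $\|\dd f_i\|$. For an integrable input $u$ on a finite interval, let $|u|=\int\sum_i|u_i|\,dt$, let $\Phi^u_t$ be the flow of~\eqref{sys} with $g=0$, and let $\Phi^u$ be this flow at the final time. Then $\|\Phi_t^u(x)-x\|\le c_0|u|$.

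\begin{definition}
For $0<\sigma\le\delta$, an input $u$ is a \emph{loop in $B_\sigma$} if $\Phi^u_t(0)\in B_\sigma$ for all $t$ and $\Phi^u(0)=0$. Let $G_\sigma$ be the set of the monodromy matrices $\dd\Phi^u(0)$ of these loops. The system \emph{has contracting loops} if, for every $\sigma\in(0,\delta]$, the set $G_\sigma$ contains a matrix of spectral radius less than one.
\end{definition}
Since loops can be concatenated and reversed, $G_\sigma$ is a subgroup of $GL(n,\R)$. For smooth $f_i$, let $\cL$ be the real Lie algebra generated by the original fields $f_i$ on $D$, and put
$$
\cL_0=\{X\in\cL: X(0)=0\},\qquad \mathfrak g=\{\dd X(0):X\in\cL_0\}.
$$
The set $\mathfrak g$ is a Lie algebra of $n\times n$ matrices, called the linear isotropy algebra.

\subsection{Control functions}
A \emph{maneuver} is a smooth function $w:[0,1]\to\R^m$ that vanishes near $0$ and $1$. Its reverse $\bar w(s)=-w(1-s)$ satisfies $\Phi^{\bar w}=(\Phi^w)^{-1}$. To concatenate $k$ maneuvers, we run them on consecutive intervals of length $1/k$ with amplitudes multiplied by $k$. This composes the maps $\Phi^w$ and adds the norms $|w|$.

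Let $w_{f_i}$ be a maneuver with only the $i$-th component nonzero, of integral one. Define $w_{[Y,Y']}$ recursively as the concatenation of $w_Y,w_{Y'},\bar w_Y,\bar w_{Y'}$. Let $\ell_\nu$ be the length of $Y_\nu$. For $a\in\R^N$, let $w[a]$ be the concatenation over $\nu=1,\dots,N$ of $a_\nu^{1/\ell_\nu}w_{Y_\nu}$ if $a_\nu\ge0$, and of $|a_\nu|^{1/\ell_\nu}\bar w_{Y_\nu}$ if $a_\nu<0$. For $x\in\overline{B_\delta}$ and a small $\gamma>0$, put
$$
a(x)=-\gamma\,\mathcal F^\top(x)\big(\mathcal F(x)\mathcal F^\top(x)\big)^{-1}x,\qquad P(x)=\Phi^{w[a(x)]}(x).
$$
We shall see that $P$ maps $\overline{B_\delta}$ into itself. Given $k_0\in\mathbb N$, let $w(\cdot,x)$ be the concatenation of $w[a(P^l(x))]$, $l=0,\dots,k_0-1$. Finally, given a maneuver $v$ and $\theta>0$ with $\eps/\theta\in\mathbb N$, we set
\begin{equation}\label{cont}
h(t,x)=\begin{cases}
\theta^{-1}w(t/\theta,x),&0\le t<\theta,\\
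\theta^{-1}v(t/\theta-l),&l\theta\le t<(l+1)\theta,\quad 1\le l<\eps/\theta .
\end{cases}
\end{equation}
We extend $h$ $\eps$-periodically in $t$, and to all $x\in D$ by radial projection onto $\overline{B_\delta}$. The resulting feedback is continuous.

\subsection{Stabilization of system~\eqref{sys}}
Assumptions~1 and~2 are in force in all statements below. Our main result is the following alternative.

\begin{theorem}\label{t1}
For every $\eps>0$,
$$
\kappa^*(\eps)=\begin{cases}0&\text{if the system has contracting loops},\\ \eps&\text{otherwise}.\end{cases}
$$
Every $\kappa>\kappa^*(\eps)$ is attained by feedbacks of the form~\eqref{cont}.
\end{theorem}
The lower bound applies to all feedbacks, including discontinuous and nonperiodic ones. In particular, no system has an optimal gain strictly between $0$ and $\eps$.

\begin{corollary}\label{c1}
Let $0<\rho\le\delta$ and $M,\lambda>0$. For every $\eps<\rho/M$, a feedback of the form~\eqref{cont} ensures~\eqref{pract}, with some $t^*$, for all $\|x^0\|\le\delta$ and $M_g\le M$. If the system has contracting loops, the same is true for every $\eps>0$.
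\end{corollary}

The next result expresses the alternative in terms of Lie brackets.

\begin{theorem}\label{t2}
If the $f_i$ are smooth and $\mathfrak g$ contains a Hurwitz matrix, then the system has contracting loops. If the $f_i$ are analytic, the converse is also true.
\end{theorem}

Property~\eqref{pract} does not require the error to vanish with the drift, so the optimality of Corollary~\ref{c1} is a separate question.

\begin{theorem}\label{t3}
{\rm(a)} If $\dv f_i=0$ for all $i$, then $\eps^*(\rho,M)=\rho/M$.

{\rm(b)} Let the $f_i$ be analytic and $\dim\cL<\infty$. If $\mathfrak g$ contains a Hurwitz matrix, then $\eps^*(\rho,M)=\infty$. Otherwise there are $c,\rho_0>0$ such that
$$
\frac\rho M\le\eps^*(\rho,M)\le(1+c\rho)\frac{\rho}{M}\qquad\text{for all }\rho\in(0,\rho_0],\ M>0 .
$$
\end{theorem}
Section~4.3 shows that part~(b) is false without the assumption $\dim\cL<\infty$.

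\section{Proofs of the main results}
\subsection{Proof of Theorem~\ref{t1}}
The first two lemmas are versions of classical facts. The second one follows Krener~\cite{Kr74}.

\begin{lemma}\label{l1}
Uniformly in $x$ and $\|a\|\le1$,
\begin{equation}\label{exp}
|w[a]|=O(\|a\|^{1/r}),\qquad \Phi^{w[a]}(x)=x+\mathcal F(x)a+O(\|a\|^{1+1/r}).
\end{equation}
For any $q,\rho>0$, one can choose $\gamma$ and $k_0$ so that, for $\|x\|\le\delta$ and $s\in[0,1]$,
$$
\|\Phi_s^{w(\cdot,x)}(x)\|\le\|x\|+\rho/4,\qquad \|\Phi^{w(\cdot,x)}(x)\|\le q\|x\| .
$$
\end{lemma}
\begin{proof}
The Chen series of iterated integrals of an input is multiplicative under concatenation. If two series start with $1+p$ and $1+p'$, where $p,p'$ are homogeneous of positive degrees, then their group commutator starts with $1+pp'-p'p$. Thus, for a bracket $Y$ of length $\ell$, the series of $w_Y$ equals $1$ plus the formal bracket $Y$, up to terms of degree greater than $\ell$. The Chen--Fliess expansion of order $\ell$, whose remainder involves $\ell$ derivatives of the $f_i$, gives
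$$
\Phi^{sw_Y}(x)=x+s^\ell Y(x)+O(s^{\ell+1}),\qquad 0\le s\le1 .
$$
For $\bar w_Y$ the sign of $Y$ changes. Since the $Y_\nu$ are Lipschitz, composition yields~\eqref{exp}.

It follows that $P(x)=(1-\gamma)x+O((\gamma\|x\|)^{1+1/r})$. For small $\gamma$ we get $\|P(x)\|\le(1-\gamma/2)\|x\|$ and $c_0|w[a(x)]|\le\rho/4$ on $\overline{B_\delta}$. It remains to take $(1-\gamma/2)^{k_0}\le q$.
\end{proof}

\begin{lemma}\label{l2}
For every $\sigma\in(0,\delta]$, there are a neighborhood $U\subset B_\sigma$ of $0$ and maneuvers $w^x$, $x\in U$, which steer $0$ to $x$ inside $B_\sigma$, such that $E(x)=\dd\Phi^{w^x}(0)$ is continuous and $E(0)=I$.
\end{lemma}
\begin{proof}
Consider all compositions $\Psi_z=e^{z_kf_{i_k}}\circ\dots\circ e^{z_1f_{i_1}}$ of flows with $c_0\sum|z_l|<\sigma/2$. Choose $k$, the indices, and a point $z^*$ at which the rank of $z\mapsto\Psi_z(0)$ is the largest possible. This map sends a neighborhood of $z^*$ onto a $C^1$ submanifold $\Sigma\subset B_\sigma$. Each $f_i$ is tangent to $\Sigma$, since otherwise one more factor would increase the rank. Hence $\Sigma$ is locally invariant under the flows of the $f_i$, and~\eqref{exp} shows that all $Y_\nu$ are tangent to $\Sigma$. So the rank is $n$. The implicit function theorem gives a continuous $z(x)$ with $z(0)=z^*$ and $\Psi_{z^*}^{-1}\circ\Psi_{z(x)}(0)=x$. Let $w^x$ be the concatenation of multiples of the $w_{f_i}$ that realizes $\Psi_{z^*}^{-1}\circ\Psi_{z(x)}$. Then $c_0|w^x|<\sigma$ if the $w_{f_i}$ are taken nonnegative, and the assertions follow.
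\end{proof}

If a matrix $A$ preserves a flag $0=W_0\subset W_1\subset\dots\subset W_k=\R^n$, we write $A_j$ for the operator induced on $W_j/W_{j-1}$, and put $d_j=\dim W_j/W_{j-1}$.

\begin{lemma}\label{l3}
Let $\mathfrak h$ be a Lie algebra of real $n\times n$ matrices without Hurwitz elements. Then there are an $\mathfrak h$-invariant flag and numbers $c_j\ge0$ such that
\begin{equation}\label{trace}
\sum_j c_jd_j=1,\qquad \sum_jc_j\tr A_j=0\quad\text{for all }A\in\mathfrak h .
\end{equation}
\end{lemma}
\begin{proof}
Take an invariant flag with irreducible quotients. If the $c_j$ do not exist, Gordan's alternative gives $A\in\mathfrak h$ with $\tr A_j>0$ for all $j$. Traces vanish on commutators, so by the Levi decomposition we may take $A$ in the radical $\rad\mathfrak h$. The ideal $[\mathfrak h,\rad\mathfrak h]$ acts as zero in every finite-dimensional irreducible representation~\cite[Ch.~I, \S5.3]{Bou}. Thus $A_j$ commutes with the action of $\mathfrak h$, and by Schur's lemma its minimal polynomial is irreducible over $\R$. All eigenvalues of $A_j$ therefore have the same real part $\tr A_j/d_j>0$. Hence $-A$ is Hurwitz, a contradiction.
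\end{proof}

\emph{Upper bounds.} Fix $\eps,\kappa,\lambda,\rho$. We may assume that $\rho<\min\{\delta,\delta'-\delta\}$. The estimates below are derived up to the first exit from $B_{\delta'}$, and they show that no exit occurs. By Gr\"onwall's inequality, a solution of~\eqref{sys} driven by $\theta^{-1}w(t/\theta)$ satisfies
\begin{equation}\label{gron}
\|x(t)-\Phi^w_{t/\theta}(x(0))\|\le e^{c_0|w|}\theta M_g,\qquad0\le t\le\theta .
\end{equation}
We choose the parameters in the following order: $v$, then $q\le e^{-\lambda\eps}$, then $\gamma,k_0$ by Lemma~\ref{l1}, and finally $\theta$. Let $C$ bound $e^{c_0|v|}$ and $e^{c_0|w(\cdot,x)|}$ for $\|x\|\le\delta$. This constant does not depend on $\theta$. Recall that $M_g\le\delta/\kappa$, and let $C\theta\delta/\kappa\le\rho/4$ and $\lambda\theta\delta\le\rho/2$. If $\xi=x(t_j)\in\overline{B_\delta}$, then
\begin{equation}\label{burst}
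\|x(t)\|\le\|\xi\|+\rho/2\ \text{ on }[t_j,t_j+\theta],\qquad\|x(t_j+\theta)\|\le q\|\xi\|+C\theta M_g .
\end{equation}
We claim that, if $\kappa>\eps$ or if the system has contracting loops, the parameters can be chosen so that
\begin{equation}\label{step}
\begin{aligned}
\|x(t_{j+1})\|&\le q\|\xi\|+(1-q)\kappa M_g,\\
\|x(t)\|&\le q\|\xi\|+(1-q)\kappa M_g+\rho\quad\text{on }[t_j+\theta,t_{j+1}].
\end{aligned}
\end{equation}
If $\kappa>\eps$, it suffices to take $v=0$ and $q,\theta$ so small that $C\theta+\eps\le(1-q)\kappa$.

Suppose that the system has contracting loops. By repeating one of them, we obtain a loop in $B_{\rho/4}$ whose monodromy has norm less than $1/4$. Rescale it to $[0,1]$ and approximate it in $L^1$ by a maneuver. The new endpoint $x$ is close to $0$, and we append the reverse of $w^x$ from Lemma~\ref{l2}, applied with $\sigma=\rho/4$. This gives a maneuver $v$ which is a loop in $B_{\rho/4}$ with $\|\dd\Phi^v(0)\|<1/2$. Hence there is $\eta>0$ such that
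$$
\|\Phi^v(x)\|\le\|x\|/2,\qquad\|\Phi^v_s(x)\|\le\rho/2\qquad\text{for }\|x\|\le\eta,\ s\in[0,1].
$$
Take $q\delta\le\eta/2$, and then $\theta$ with $2C\theta\delta/\kappa\le\eta/2$ and $2C\theta\le(1-q)\kappa$. By~\eqref{gron}, \eqref{burst} and induction,
$$
\|x(t_j+l\theta)\|\le q\|\xi\|+2C\theta M_g\le\eta,\qquad l=1,\dots,\eps/\theta,
$$
and $\|x(t)\|\le\rho/2+C\theta M_g\le\rho$ between these instants. This proves~\eqref{step}.

By~\eqref{burst} and~\eqref{step}, we have $\|x(t_j)\|\le\delta$ for all $j$, $\|x(t)\|\le\delta+\rho<\delta'$ for all $t$, and $\|x(t_j)\|\le q^j\|x^0\|+\kappa M_g$. This gives the first line of~\eqref{gain}. The second line follows on $[t_j,t_j+\theta]$ from~\eqref{burst} and $q^j\le e^{-\lambda t}+\lambda\theta$. On $[t_j+\theta,t_{j+1}]$ it follows from~\eqref{step} and $q^{j+1}\le e^{-\lambda t}$.

\emph{Lower bound.} Suppose that some $G_\sigma$ contains no matrix of spectral radius less than one. Let $G$ be the path component of $I$ in $G_\sigma$. By Yamabe's theorem~\cite{Ya50}, a path-connected subgroup of a Lie group is a connected immersed Lie subgroup. Thus $G$ is generated by the exponentials of its Lie algebra $\mathfrak h$, and $\mathfrak h$ has no Hurwitz element. By Lemma~\ref{l3}, all $Q\in G$ preserve a common flag and satisfy $\sum_jc_j\ln\det Q_j=0$.

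Identify $W_j/W_{j-1}$ with $V_j=W_j\cap W_{j-1}^\perp$. Define a random unit vector $p$ by choosing $j$ with probability $c_jd_j$, and then $p$ uniformly on the unit sphere of $V_j$. For $p\in V_j$, the orthogonal projection of $Q^\top p$ onto $V_j$ is $Q_j^\top p$. Let $s_l$ be the singular values of $Q_j^\top$, and let $p_l$ be the coordinates of $p$ in the corresponding orthonormal basis. By concavity of the logarithm,
$$
\ln\|Q^\top p\|\ge\tfrac12\ln\sum_ls_l^2p_l^2\ge\sum_lp_l^2\ln s_l .
$$
The mean of the right-hand side over the sphere of $V_j$ is $d_j^{-1}\ln\det Q_j$. Hence $\mathbb E\ln\|Q^\top p\|\ge0$, and Jensen's inequality gives
\begin{equation}\label{mean}
\mathbb E\|Q^\top p\|\ge1\qquad\text{for all }Q\in G .
\end{equation}

Take $U$ and $E$ from Lemma~\ref{l2}. Let a feedback ensure~\eqref{gain} with $\overline{B_\rho}\subset U$. Put $u=h(\cdot,0)$ on $[0,\eps]$ and $\bar x(t)=\Phi^u_t(0)$. Taking $x^0=0$ and $g=0$ in~\eqref{gain}, we see that $\|\bar x(t)\|\le\rho$ and $\bar x(\eps)=0$. The matrix
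$$
R(t)=E(\bar x(t))^{-1}\dd\Phi_t^u(0)
$$
is the monodromy of a loop in $B_\sigma$, namely of $u|_{[0,t]}$ followed by the reverse of $w^{\bar x(t)}$. Since $R$ is continuous and $R(0)=I$, we have $R(t)\in G$. Put
$$
K(t)=\dd\Phi^u_\eps(0)\,\dd\Phi_t^u(0)^{-1}=R(\eps)R(t)^{-1}E(\bar x(t))^{-1}.
$$
For a unit vector $p$, consider the drift $g(t)=\mu K(t)^\top p/\|K(t)^\top p\|$ on $[0,\eps]$, extended by zero. The input on $[0,\eps)$ is still $u$, and the variational equation gives
$$
p^\top x(\eps)=\mu\int_0^\eps\|K(t)^\top p\|\,dt+o(\mu)\qquad\text{as }\mu\to0^+ .
$$
By~\eqref{gain}, $\|x(\eps)\|\le\kappa\mu$, so the integral is at most $\kappa$ for every $p$. Averaging over $p$ and applying~\eqref{mean} to $Q=R(\eps)R(t)^{-1}=K(t)E(\bar x(t))$, we obtain
$$
\kappa\ge\eps\Big/\max_{\|x\|\le\rho}\|E(x)\| .
$$
The denominator tends to $1$ as $\rho\to0$. Thus every attainable gain is at least $\eps$, which completes the proof.

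\subsection{Proof of Corollary~\ref{c1}}
In both cases, Theorem~\ref{t1} provides a gain $\kappa<\rho/M$ attained by~\eqref{cont}, and $\kappa M\le\delta$. Apply~\eqref{gain} with $\rho'=(\rho-\kappa M)/2$ in place of $\rho$. Then $\|x(t)\|\le\|x^0\|e^{-\lambda t}+\rho-\rho'$, and~\eqref{pract} holds as soon as $\delta e^{-\lambda t^*}\le\rho'$.

\subsection{Proof of Theorem~\ref{t2}}
We use the following approximation theorem~\cite[Theorem~3 of the arXiv version]{AS20}, which develops the method of~\cite{SL91}.
\begin{quote}
(A) Let the $f_i$ be smooth and compactly supported. Let $X_t$ be a finite linear combination of the $f_i$ and their brackets, with coefficients smooth in $t\in[0,1]$. Then the flow of $X_t$ is a limit of flows $\Phi_t^u$ in $C^1$ on any given compact set, uniformly in $t$.
\end{quote}
Let $X\in\cL_0$ have a Hurwitz Jacobian at $0$, and let $\sigma\in(0,\delta]$. Approximate $e^{tX}$, $0\le t\le1$, by $\Phi^u_t$. Then $\Phi_t^u(0)$ tends to $0$ uniformly. Closing this trajectory by Lemma~\ref{l2}, we obtain matrices $E(\Phi^u(0))^{-1}\dd\Phi^u(0)\in G_\sigma$ that tend to $e^{\dd X(0)}$. The limit has spectral radius less than one, which proves the first assertion.

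For the converse we need a lemma in the spirit of Nagano's theorem~\cite{Na66}. Choose $Z_1,\dots,Z_n\in\cL$ whose values at $0$ form a basis, and put $\psi_z=e^{z_nZ_n}\circ\dots\circ e^{z_1Z_1}$. The relation $x=\psi_z(0)$ defines local coordinates $z$. Set $\mathcal E(x)=\dd\psi_z(0)$, so that $\mathcal E(0)=I$.

\begin{lemma}\label{l4}
Let the $f_i$ be analytic. The following holds in a neighborhood of $0$.

{\rm(i)} For every trajectory $x(t)=\Phi^u_t(x(0))$ in this neighborhood, the matrix $R(t)=\mathcal E(x(t))^{-1}\dd\Phi^u_t(x(0))\,\mathcal E(x(0))$ satisfies $\dot R=A(t)R$ with an integrable $A(t)\in\mathfrak g$.

{\rm(ii)} If $Z_1,\dots,Z_l$ belong to a subalgebra $\cL'$, then $\partial x/\partial z_l\in\mathcal E(x)\cL'(0)$, where $\cL'(0)=\{X(0):X\in\cL'\}$.
\end{lemma}
\begin{proof}
Write $\psi^*X=(\dd\psi)^{-1}X\circ\psi$. The Taylor coefficients of $\psi_z^*X$ at $z=0$ are multiples of $\ad_{Z_1}^{k_1}\cdots\ad_{Z_n}^{k_n}X$. Moreover,
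$$
\Omega_{l,z}:=(\dd\psi_z)^{-1}\partial_{z_l}\psi_z=\psi^*_{(z_1,\dots,z_{l-1},0,\dots,0)}Z_l .
$$
By analyticity, for small $z$ the $1$-jets at $0$ of $\psi_z^*f_i$ and $\Omega_{l,z}$ belong to the finite-dimensional space $\mathcal J=\{(X(0),\dd X(0)):X\in\cL\}$. In case~(ii), the same argument gives $\Omega_{l,z}(0)\in\cL'(0)$, which is the assertion.

The map $\chi_t=\psi_{z(t)}^{-1}\circ\Phi^u_t\circ\psi_{z(0)}$ fixes $0$, and $\dd\chi_t(0)=R(t)$. It is the local flow of
$$
X_t=\sum_iu_i(t)\psi_{z(t)}^*f_i-\sum_l\dot z_l(t)\Omega_{l,z(t)} .
$$
For almost all $t$, the $1$-jet of $X_t$ lies in $\mathcal J$ and $X_t(0)=0$. Therefore $A(t)=\dd X_t(0)\in\mathfrak g$.
\end{proof}

Suppose that $\mathfrak g$ has no Hurwitz element, and apply Lemma~\ref{l3} to $\mathfrak g$. For small $\sigma$, Lemma~\ref{l4}(i) and Liouville's formula show that every $Q\in G_\sigma$ preserves the flag and satisfies $\sum_jc_j\ln\det Q_j=0$. Then $\det Q_j\ge1$ for some $j$, so the spectral radius of $Q$ is at least one. This proves the converse.

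\subsection{Proof of Theorem~\ref{t3}}
The lower bounds on $\eps^*$, including the case $\eps^*=\infty$, follow from Corollary~\ref{c1} and Theorem~\ref{t2}. For the upper bounds, note that~\eqref{pract} with $x^0=0$ has the following consequence for $u=h(\cdot,0)$:
\begin{equation}\label{conf}
\|x(t)\|\le\rho\ \text{ on }[0,\eps]\quad\text{for the input $u$, $x(0)=0$, and all }M_g\le M .
\end{equation}
We first bound $\eps$ for cascade systems that preserve a weighted volume.

\begin{lemma}\label{l5}
Let $x=(x^1,\dots,x^k)$ with $x^j\in\R^{d_j}$. Suppose that, in $B_\sigma$, the $j$-th block $f_i^j$ of each $f_i$ depends only on $x^j,\dots,x^k$, and
\begin{equation}\label{wdiv}
\sum_jc_j\dv_{x^j}f_i^j=L_{f_i}\varphi,\qquad i=1,\dots,m,
\end{equation}
where $c_j\ge0$, $\sum_jc_jd_j=1$, $\varphi\in C^1$, $\varphi(0)=0$ and $\|\nabla\varphi\|\le C$. If $\rho<\sigma$, $e^{4C\rho}<2$, and an integrable input satisfies~\eqref{conf}, then $M\eps\le\rho e^{4C\rho}$.
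\end{lemma}
\begin{proof}
Let $F\ge0$ be upper semicontinuous with compact support. Define $\mathcal N(F)$ by applying successively, for $j=1,\dots,k$, the operation $F\mapsto(\int F^{1/c_j}dx^j)^{c_j}$, understood as $\sup_{x^j}F$ if $c_j=0$. Each operation preserves upper semicontinuity. We have $\mathcal N(F(\cdot/a))=a\mathcal N(F)$ for $a>0$. For compact $S\subset B_\sigma$, put
$$
V(S)=\mathcal N(e^{-\varphi}1_S),\qquad\omega=\mathcal N(1_{\overline{B_1}})>0 .
$$

\emph{Growth of $V$.} The Pr\'ekopa--Leindler inequality~\cite{Ga02} states that, if $0<s<1$ and nonnegative integrable functions satisfy $F((1-s)x+sy)\ge F_0(x)^{1-s}F_1(y)^s$ for all $x,y$, then $\int F\ge(\int F_0)^{1-s}(\int F_1)^s$. Applying it to one block of variables at a time, we get $\mathcal N(F)\ge\mathcal N(F_0)^{1-s}\mathcal N(F_1)^s$. Let $S\subset\overline{B_\rho}$ be compact and nonempty, and let $\rho+a<\sigma$. The hypothesis holds for
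$$
F_0(x)=(e^{-\varphi}1_S)((1-s)x),\quad F_1=1_{\overline{B_{a/s}}},\quad F=e^{Ca+sC\rho}e^{-\varphi}1_{S+\overline{B_a}},
$$
because $-(1-s)\varphi(y)\le-\varphi(y+b)+Ca+sC\rho$ for $y\in S$ and $\|b\|\le a$. Hence
$$
e^{Ca}V(S+\overline{B_a})\ge\Big(\frac{V(S)}{1-s}\Big)^{1-s}\Big(\frac{a\omega e^{-C\rho}}{s}\Big)^s .
$$
Choosing $s$ so that the two fractions are equal, we obtain
\begin{equation}\label{bm}
e^{Ca}V(S+\overline{B_a})\ge V(S)+a\omega e^{-C\rho}.
\end{equation}
If $V(S)=0$, then~\eqref{bm} holds because $S+\overline{B_a}$ contains a ball of radius $a$.

\emph{Invariance of $V$.} Fix $\rho'\in(\rho,\sigma)$. Multiply each $f_i^j$ by a cutoff function of $\|(x^j,\dots,x^k)\|$ which equals one on $[0,\rho']$ and is supported in $[0,\sigma)$. The fields are unchanged in $B_{\rho'}$, and their flows $\Phi$ are now block triangular diffeomorphisms of $\R^n$. The determinant $J_j$ of the $j$-th diagonal block of $\dd\Phi$ depends only on $x^j,\dots,x^k$. Successive changes of variables give $\mathcal N(F)=\mathcal N\big((F\circ\Phi)\prod_jJ_j^{c_j}\big)$. By~\eqref{wdiv} and Liouville's formula, $\prod_jJ_j^{c_j}=e^{\varphi\circ\Phi-\varphi}$ along trajectories in $B_{\rho'}$. Thus $V(\Phi(S))=V(S)$ as long as $S$ moves inside $B_{\rho'}$.

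\emph{Reachable sets.} Let $T\le\eps$ and $M'<M$. For a partition $0=s_0<\dots<s_p=T$, put $a_l=M'(s_{l+1}-s_l)$, and let $\Phi_{l,t}$ be the driftless flow from time $s_l$ to time $t\in[s_l,s_{l+1}]$. If the partition is fine enough, then $\|\dd\Phi_{l,t}\|\le M/M'$ and $\Phi_{l,t}(\overline{B_{\rho+a_l}})\subset B_{\rho'}$. For $\|b\|\le M'$, the curve $\Phi_{l,t}(y+(t-s_l)b)$ solves the system with a drift that depends only on time and has norm at most $M$. So every point of the compact sets
$$
S_0=\{0\},\qquad S_{l+1}=\Phi_{l,s_{l+1}}(S_l+\overline{B_{a_l}})
$$
is reached under an admissible drift, and $S_l\subset\overline{B_\rho}$ by~\eqref{conf}. Inequality~\eqref{bm} and the invariance of $V$ give
$$
M'T\omega e^{-C\rho}e^{-CM'T}\le V(S_p)\le\rho\,\omega e^{C\rho}.
$$
Letting $M'\to M$, we find that $MTe^{-CMT}\le\rho e^{2C\rho}$ for all $T\le\eps$. This excludes $MT=2\rho$. Hence $M\eps<2\rho$, and the choice $T=\eps$ proves the lemma.
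\end{proof}

Part~(a) is the case $k=1$, $\varphi=0$ of Lemma~\ref{l5}. For part~(b), we need a flag as in Lemma~\ref{l3} that comes from a cascade decomposition, that is, from a chain of subalgebras (cf.~\cite{Kr77}). Evaluation at $0$ identifies $\cL/\cL_0$ with $\R^n$, and $\ad_X$, $X\in\cL_0$, acts there as $-\dd X(0)$.

\begin{lemma}\label{l6}
Let $\dim\cL<\infty$, and let $\mathfrak g$ have no Hurwitz element. Then there is a chain of subalgebras $\cL_0\subsetneq\cL_1\subsetneq\dots\subsetneq\cL_k=\cL$ such that~\eqref{trace} holds for $\mathfrak h=\mathfrak g$, the flag $W_j=\cL_j(0)$, and some $c_j\ge0$.
\end{lemma}
\begin{proof}
We have to find a chain for which a nontrivial nonnegative combination of the traces of $\ad_X$ on $\cL_j/\cL_{j-1}$ vanishes for all $X\in\cL_0$. Let $\mathfrak s=\cL/\rad\cL$. Among the parabolic subalgebras of $\mathfrak s$ that contain the image of $\cL_0$, including $\mathfrak s$ itself, choose a minimal one, $\mathfrak p$. Let $\mathcal P\subset\cL$ be its preimage, $\mathcal S=\rad\mathcal P$, and $\mathcal K=\cL_0+\mathcal S$.

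\emph{Case 1: $\mathcal K\ne\mathcal P$.} Parabolic subalgebras of the semisimple algebra $\mathcal P/\mathcal S=\mathfrak p/\rad\mathfrak p$ lift to parabolic subalgebras of $\mathfrak s$. By minimality, $\mathfrak k=\mathcal K/\mathcal S$ lies in no proper parabolic subalgebra of $\mathcal P/\mathcal S$. The ideal $[\mathfrak k,\rad\mathfrak k]$ acts nilpotently on $\mathcal P/\mathcal S$~\cite[Ch.~I, \S5.3]{Bou}. In a real semisimple algebra, the normalizer of a nonzero subalgebra consisting of nilpotent elements lies in a proper parabolic subalgebra (see~\cite{BT71} and~\cite[Ch.~VIII, \S10]{Bou}). Hence $[\mathfrak k,\rad\mathfrak k]=0$, so $\mathfrak k$ is reductive. The traces of $\ad_X$ on $\mathfrak k$ and on $\mathcal P/\mathcal S$ then vanish, and so does the trace on $\mathcal P/\mathcal K$. The chain $\cL_0\subseteq\mathcal K\subsetneq\mathcal P\subseteq\cL$, with repetitions removed, has the required property.

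\emph{Case 2: $\mathcal K=\mathcal P$.} Let $\mathcal S^{(i)}$ be the derived series of $\mathcal S$. Every $\cL_0$-submodule between $\cL_0+\mathcal S^{(i+1)}$ and $\cL_0+\mathcal S^{(i)}$ is a subalgebra. Thus there is a chain of subalgebras from $\cL_0$ to $\mathcal P$ whose quotients are irreducible $\cL_0$-modules. Let $\tau_j$ be the traces on these quotients.

We recall the standard structure of $\mathfrak p$~\cite[Section~VII.7]{Kn02}. In the Langlands decomposition $\mathfrak p=\mathfrak m\oplus\mathfrak a\oplus\mathfrak n$, the center $\mathfrak z$ of $\mathfrak m$ acts on $\mathfrak s$ with purely imaginary eigenvalues, and $\rad\mathfrak p=\mathfrak z\oplus\mathfrak a\oplus\mathfrak n$. The Killing form is positive definite on $\mathfrak a$, and $\mathfrak m\perp\mathfrak a$. The weights of $\mathfrak a$ on $\mathfrak s/\mathfrak p$ are nonzero nonnegative combinations of certain of these weights, $\alpha_1,\dots,\alpha_l$, which form a basis of $\mathfrak a^*$. Let $H:\mathcal P\to\mathfrak a$ be the projection, which is a homomorphism. The trace of $X\in\mathcal P$ on any $\mathfrak p$-subquotient of $\mathfrak s$ equals that of $H(X)$. For $X\in\mathcal S$, the real parts of the eigenvalues on $\mathfrak s/\mathfrak p$ are the values of the weights at $H(X)$.

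Suppose that no nontrivial nonnegative combination of the forms $\tau_j$ and $\alpha_i\circ H$ vanishes on $\cL_0$. As in Lemma~\ref{l3}, there is $X\in\rad\cL_0$ on which all of them are positive, and the eigenvalues of $\ad_X$ on $\mathcal P/\cL_0$ have positive real parts. Since $\cL_0$ maps onto the semisimple algebra $\mathcal P/\mathcal S$, we have $X\in\mathcal S$. So the eigenvalues on $\cL/\mathcal P=\mathfrak s/\mathfrak p$ also have positive real parts, and $\dd X(0)$ is Hurwitz. This contradiction shows that
\begin{equation}\label{comb}
\sum_jc_j\tau_j+\beta\circ H=0\ \text{ on }\cL_0,\qquad\beta=\sum_ib_i\alpha_i,
\end{equation}
where the $c_j,b_i\ge0$ are not all zero.

It remains to write $\beta$ as a nonnegative combination of the traces along a chain of subalgebras from $\mathfrak p$ to $\mathfrak s$. For $J\subseteq\{1,\dots,l\}$, let $\mathfrak p_J$ be the parabolic subalgebra spanned by $\mathfrak p$ and the weight spaces $\mathfrak s_\alpha$ with $\alpha\in\mathfrak a_J^*:={\rm span}\{\alpha_j:j\in J\}$. For $i\in J$, let $\tau_{J,i}\in\mathfrak a_J^*$ be the trace on $\mathfrak p_J/\mathfrak p_{J\setminus\{i\}}$. Its $\alpha_i$-coefficient is positive. For $j\in J\setminus\{i\}$, this trace vanishes on $[\mathfrak s_{\alpha_j},\mathfrak s_{-\alpha_j}]$, because both weight spaces lie in $\mathfrak p_{J\setminus\{i\}}$. The projection of this commutator space to $\mathfrak a$ is spanned by the Killing dual of $\alpha_j$, so $\tau_{J,i}\perp\alpha_j$. Hence $\tau_{J,i}$ is a positive multiple of $\varpi_i$, where $(\varpi_j)_{j\in J}$ is the basis of $\mathfrak a^*_J$ dual to $(\alpha_j)_{j\in J}$ with respect to the inner product.

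Given $\beta=\sum_{j\in J}b_j\alpha_j$ with $b_j\ge0$, choose $i\in J$ minimizing $b_i/\|\varpi_i\|$. The $\alpha_j$-coefficient of $\beta-b_i\varpi_i/\|\varpi_i\|^2$ is
$$
b_j-b_i\frac{\langle\varpi_i,\varpi_j\rangle}{\|\varpi_i\|^2}\ge b_j-b_i\frac{\|\varpi_j\|}{\|\varpi_i\|}\ge0,
$$
and it is zero for $j=i$. Starting from $J=\{1,\dots,l\}$ and removing one index at a time, we obtain the required chain from $\mathfrak p$ to $\mathfrak s$. We append its preimage to the chain from $\cL_0$ to $\mathcal P$ and use~\eqref{comb}.
\end{proof}

We now complete the proof of part~(b). Choose $Z_1,\dots,Z_n$ with orthonormal values at $0$ so that, for each $j$, the first $\dim W_j$ of them belong to $\cL_j$. We work in the coordinates $z$ of Lemma~\ref{l4}, in which the $W_j$ are coordinate subspaces. By Lemma~\ref{l4}(ii), $\mathcal E(z)W_j=W_j$. Put $\varphi=\sum_jc_j\ln\det\mathcal E_j$. By Lemma~\ref{l4}(i) and~\eqref{trace}, the matrix $\dd\Phi^u_t(z)$ preserves the flag, and
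$$
\sum_jc_j\ln\det\big(\dd\Phi_t^u(z)\big)_j=\varphi(\Phi^u_t(z))-\varphi(z).
$$
Differentiation at $t=0$ for constant inputs shows that the $f_i$ have the cascade form of Lemma~\ref{l5} and satisfy~\eqref{wdiv} in a small ball.

The matrix $\partial x/\partial z$ is orthogonal at $0$. Therefore, for small $\rho$, property~\eqref{conf} in the coordinates $x$ implies the same property in the coordinates $z$, with radius $(1+c'\rho)\rho$ and drift bound $M/(1+c'\rho)$, where $c'$ depends only on the system. Lemma~\ref{l5} gives $M\eps\le(1+c\rho)\rho$, as required.

\section{Examples}
\subsection{Underwater vehicle and front-wheel drive car}
In both models of~\cite[Section~4]{GZ19}, the control vector fields do not depend on $x_1$. Every monodromy matrix fixes the first basis vector $e_1$, so $\kappa^*(\eps)=\eps$. For the same input, the drifts $\pm Me_1$ produce solutions that differ by $2Mte_1$. Hence~\eqref{conf} forces $M\eps\le\rho$, and Corollary~\ref{c1} gives $\eps^*(\rho,M)=\rho/M$.

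\subsection{A family containing both cases}
Let $n=3$, $m=2$, $b\notin\{1,2\}$, and
$$
f_1=(1,1,1)^\top,\qquad f_2=(x_1,\,2x_2,\,bx_3+1)^\top .
$$
With $A={\rm diag}(1,2,b)$, the fields $f_1$, $[f_1,f_2]=Af_1$ and $[[f_1,f_2],f_2]=A^2f_1$ form a constant basis, so the system satisfies the assumptions of~\cite{GZ19}. The algebra $\cL$ is spanned by the constant fields and $Ax$, and $\mathfrak g=\R A$. If $b>0$, then $\kappa^*=0$ and $\eps^*=\infty$. If $b\le0$, then $\kappa^*(\eps)=\eps$. In this case Lemma~\ref{l5} applies with $\varphi=0$ and weights proportional to $(-b,0,1)$, and yields $\eps^*=\rho/M$. For $-3<b\le0$, the controls can thus contract volume at any rate without any benefit for the sampling period.

\subsection{A system with an infinite-dimensional Lie algebra}
We construct an over-actuated polynomial system in $\R^6$ which has no contracting loops, although $\eps^*(\rho,M)=\infty$ for all $\rho$ and $M$.

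The state $x=(y,\zeta,p,z)$ consists of a point $(y,\zeta)\in\R^2\times\R$, a plane $d\zeta=p\,dy$ at this point ($p$ is a row vector), and an area form $z\,dy_1\wedge dy_2$ on this plane. A diffeomorphism $(\Psi,\Theta)$ of $\R^2\times\R$ lifts to these states by
\begin{equation}\label{lift}
p\mapsto(\Theta_y+\Theta_\zeta p)J^{-1},\qquad z\mapsto z/\det J,\qquad J=\Psi_y+\Psi_\zeta p,
\end{equation}
wherever $J$ is invertible. Accordingly, a vector field $(a,b)$ on $\R^2\times\R$ lifts to
$$
\dot y=a,\quad\dot\zeta=b,\quad\dot p=b_y+b_\zeta p-p(a_y+a_\zeta p),\quad\dot z=-z\tr(a_y+a_\zeta p).
$$
Let the $f_i$ be $\partial/\partial z$ and the lifts of all monomial vector fields on $\R^3$ of degree at most three. Assumption~1 holds with $r=1$.

For a loop, the underlying map of $\R^3$ fixes the origin and the plane $p=0$, and its derivative acts on this plane by $J$. The eigenvalues of the monodromy therefore include those of $J$, as well as $1/\det J$ in the direction of $z$. The product of these three eigenvalues is one. So there are no contracting loops, and by Theorem~\ref{t2} there is no Hurwitz matrix in $\mathfrak g$.

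Now wind the cube $[-1,1]^3$ into a helical ribbon by
$$
\Xi(y,\zeta)=\Big(\tfrac14(2-y_2)\cos32y_1,\ \tfrac14(2-y_2)\sin32y_1,\ \tfrac18\big(y_1+\tfrac{\zeta}{32}\big)\Big).
$$
If two points have the same image, then their coordinates $y_1$ differ by a multiple of $2\pi/32$ and by at most $2/32$. It follows that $\Xi$ is injective. Moreover, $\det J=2(2-y_2)\ge2$ and $\|J^{-1}\|=4$. By~\eqref{lift}, the lift of $\Xi$ maps $\Pi_1$ into $\frac34\Pi_1$, where
$$
\Pi_\sigma=\{|y_1|,|y_2|,\|p\|,|z|\le\sigma,\ |\zeta|\le\sigma^2\},\qquad0<\sigma\le1 .
$$
The embeddings $s^{-1}(\Xi(s\,\cdot)-\Xi(0))+s\,\Xi(0)$, $0<s\le1$, join $\Xi$ to $\dd\Xi(0)$. This matrix is block triangular, with diagonal blocks of positive determinant, and can be joined to $I$ through matrices of the same kind. Along the whole isotopy, $\Psi$ is an immersion depending only on $y$, so the lift is defined and bounded on $\Pi_1$. Conjugating by $(y,\zeta)\mapsto(\sigma y,\sigma^2\zeta)$ and using the linearity of~\eqref{lift} in $z$, we get an isotopy whose lift carries $\Pi_\sigma$ into $\frac34\Pi_\sigma$ within $B_{c\sigma}$, where $c$ does not depend on $\sigma$.

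After a reparametrization of time, this isotopy is generated by a smooth time-dependent field on $\R^3$, which we approximate in $C^1$ by a polynomial one. The monomial fields of degree at most three generate the Lie algebra of all polynomial fields. By~(A), applied after a cutoff, the isotopy is approximated in $C^1$ by controlled flows on $\R^3$, and by~\eqref{lift} the lifts converge uniformly on $\Pi_\sigma$. Since maneuvers are dense in $L^1$, there is a maneuver $v$ with
$$
\Phi^v(\Pi_\sigma)\subset\tfrac78\Pi_\sigma,\qquad\Phi^v_s(\Pi_\sigma)\subset B_{2c\sigma}\quad(0\le s\le1).
$$
Given $\eps,\rho,M,\lambda$, use~\eqref{cont} with this $v$, where $2c\sigma\le\rho/4$, $q\delta\le\sigma^2/2$, and $\theta$ is small. By~\eqref{gron} and~\eqref{burst}, we have $x(l\theta)\in\Pi_\sigma$ for all $l\ge1$, and~\eqref{pract} holds with $t^*=\theta$. Hence $\eps^*=\infty$, while $\kappa^*(\eps)=\eps$ by Theorem~\ref{t1}.

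\section{Conclusions}
For bracket generating systems with unrestricted controls, the optimal drift gain in the sense of~\eqref{gain} is either zero or the sampling period. In the analytic case, the linear isotropy algebra decides between these values. For analytic systems with a finite-dimensional Lie algebra, the same test decides whether the largest period for practical exponential stabilization is infinite or asymptotic to $\rho/M$. For general systems without contracting loops we have proved only that $\eps^*\ge\rho/M$, and Section~4.3 shows that a complete description of $\eps^*$ needs a different criterion. The effect of amplitude constraints on these thresholds has not been considered.

\end{document}
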